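# THE ORDER OF CONVERGENCE OBTAINABLE FROM QUADRATIC GROWTH IN COMPOSITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study how fast a local minimizer of $g(F(x))$ can be computed when $F$ has locally Lipschitz second derivatives and only the weakest second-order condition for quadratic growth is assumed. If $g$ is semialgebraic, or more generally has a finite smooth stratification, a Newton-type iteration with a small enough rank tolerance converges locally Q-quadratically. Each step evaluates $F$ and its first two derivatives once and solves one linear least-squares problem. No constraint qualification, Lagrange multiplier, strict complementarity or convexity is needed. If $g$ is semialgebraic and continuous on a closed domain, a safeguarded version, which also solves nonconvex model problems, converges R-quadratically, uniformly over all $F$ with given dimension, bounds and growth modulus. For an arbitrary lower semicontinuous $g$ the order $3/2$ is attainable. Every number in $[3/2,2]$ is, for some finite convex $g$, the best order attainable by a deterministic method, even when $g\circ F$ is strongly convex.

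*Key words.* Nonlinear programming, composite optimization, second-order sufficient conditions, Newton's method, degeneracy, stratification, evaluation complexity.

**1. Introduction.** In smooth unconstrained minimization, a positive definite Hessian at a stationary point certifies a local minimum, and it also makes Newton's method converge quadratically. Rockafellar [17] extended the first of these facts to objectives

$$f(x)=g(F(x)),\qquad F:\mathbf R^n\to\mathbf R^d,\quad g:\mathbf R^d\to\mathbf R\cup\{\infty\},\tag{1.1}$$

with $F$ smooth and $g$ convex and piecewise linear-quadratic. He replaced the Hessian by a second-order epi-derivative, which he recommended partly for its prospective use in the analysis of numerical methods. Our subject is whether the second fact extends as well.

The difficulty can be seen in his formula for the epi-derivative, which is a maximum over Lagrange multipliers. Different directions may need different multipliers, and then there is no single Lagrangian for Newton's method to work on. Theorems on fast local convergence therefore usually assume more: one multiplier that serves all directions [10], [12], [19], nondegeneracy and strict complementarity [4], [7], or tilt stability [14], [16]. Under the sufficient condition itself, the closest result we know is that of Anitescu [2]. For nonlinear programs satisfying the Mangasarian–Fromovitz constraint qualification, he obtained superlinear convergence from nonconvex, quadratically constrained subproblems.

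We show that the answer depends on $g$, and that convexity does not decide it. Newton's order is available whenever $g$ has a finite smooth stratification. This covers the functions in [17], semidefinite programming, complementarity and rank constraints, and every other lower semicontinuous semialgebraic $g$. No such structure is asked of $F$. On the other hand, there is a convex $g$ of two variables for which no deterministic method exceeds the order $3/2$. Orders are always counted per evaluation of $(F,\nabla F,\nabla^2F)$, so they cannot be raised by merging iterations.

In §2 we state the sufficient condition in a form that needs no constraint qualification, and we obtain the orders that follow from it without stratification. The Newton step and its local quadratic convergence are the subject of §3, and §4 works out the step for standard models. In §5 we prove that, for semialgebraic $g$ continuous on a closed domain, the quadratic rate can be made uniform, however near the problem is to a change in its degeneracy. The lower bounds are in §6.

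**2. The sufficient condition in abstract form.** Throughout, $g$ is proper and lower semicontinuous with effective domain $D$. The mapping $F$ is of class $\mathscr C^{2,1}$, meaning that its second derivatives are locally Lipschitz, and $\bar x$ is a point where $f$ is finite. As in [17], a local minimum at $\bar x$ is *strong* if, for some $\alpha>0$, one has $f(x)\ge f(\bar x)+\alpha|x-\bar x|^2$ near $\bar x$.

DEFINITION 2.1. The *growth condition* holds at $\bar x$, with modulus $\alpha>0$ on a neighborhood $V$, if

$$\max\{\,g(u)-f(\bar x),\ |u-F(x)|\,\}\ \ge\ \alpha|x-\bar x|^2\quad\text{for all }x\in V,\ u\in\mathbf R^d.\tag{2.1}$$

This is the composite form of an essential local minimizer of second order in the sense of Gfrerer [11]. The following facts are familiar in that setting.

PROPOSITION 2.2. (a) *The growth condition holds at $\bar x$ if and only if $g\circ\tilde F$ has a strong local minimum at $\bar x$ for every $\mathscr C^2$ mapping $\tilde F$ with the same value and first two derivatives at $\bar x$ as $F$.*

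(b) *Suppose $g$ is Lipschitz relative to $D$ near $F(\bar x)$, and $\operatorname{dist}(x,F^{-1}(D))\le C\operatorname{dist}(F(x),D)$ near $\bar x$. Then the growth condition holds if and only if $f$ has a strong local minimum at $\bar x$.*

PROOF. Taking $u=\tilde F(x)$ in (2.1) gives the "only if" assertions. If the growth condition fails, there are $x_k$ and $u_k$ with $t_k=|x_k-\bar x|>0$, $t_{k+1}<t_k/4$, and

$$g(u_k)\le f(\bar x)+o(t_k^2),\qquad |u_k-F(x_k)|=o(t_k^2).$$

Take a smooth $\chi$ supported in the unit ball with $\chi(0)=1$, and put

$$\tilde F(x)=F(x)+\sum_k\chi\big(2(x-x_k)/t_k\big)\,(u_k-F(x_k)).$$

The summands have disjoint supports, and their derivatives of order $i\le2$ are $o(t_k^{2-i})$. Hence $\tilde F$ is admissible in (a). Since $\tilde F(x_k)=u_k$, the function $g\circ\tilde F$ has no strong minimum at $\bar x$.

In (b) there are points $x_k'\in F^{-1}(D)$ with $|x_k'-x_k|=o(t_k^2)$. Then $f(x_k')\le g(u_k)+o(t_k^2)$, so $f$ has no strong minimum at $\bar x$. ∎

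By (a), every sufficient condition for a strong minimum that involves $F$ only through $F(\bar x)$, $\nabla F(\bar x)$ and $\nabla^2F(\bar x)$ implies the growth condition. When $g$ is convex and piecewise linear-quadratic, the basic constraint qualification of [17] supplies the hypothesis of (b); see [18, Example 9.44]. The growth condition is then exactly the sufficient condition of [17, Theorem 3.4].

Given $g$, let $\mathscr F(n,\alpha,L)$ be the class of mappings $F$ on $\mathbf R^n$ with two properties. First, on the ball $V=\{|x|\le2\}$, the norms of $F$, $\nabla F$, $\nabla^2F$ and the Lipschitz constant of $\nabla^2F$ are at most $L$. Second, (2.1) holds on $V$ for some $\bar x$ with $|\bar x|\le1$. This $\bar x$ is the unique minimizer of $f$ on $V$.

DEFINITION 2.3. A *method* is any deterministic rule that produces $x_{k+1}$ from $x_0,\dots,x_k$ and the values of $F$, $\nabla F$, $\nabla^2F$ at those points. The function $g$ *admits the order* $\kappa>1$ if for all $n,\alpha,L$ there are a method and constants $C,c>0$ such that, starting from $x_0=0$,

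$$|x_k-\bar x|\le C\exp(-c\kappa^k)\quad\text{for all }k\text{ and all }F\in\mathscr F(n,\alpha,L).\tag{2.2}$$

The rule may use $g$, $\alpha$ and $L$ freely. Only evaluations of $F$ and its derivatives are counted.

THEOREM 2.4. (a) *Every proper, lower semicontinuous $g$ admits the order $3/2$.*

(b) *If $g$ is finite and convex, and its gradient is locally Hölder continuous with exponent $\beta\in(0,1]$, then $g$ admits the order $\min\{2,\ 3(1+\beta)/2\}$.*

PROOF. Any fixed accuracy is reached with boundedly many evaluations. Indeed, evaluate $F$ on a $\delta$-net of the unit ball, and minimize $g(u)$ over pairs $(x',u)$ with $x'$ in the net and $|u-F(x')|\le L\delta$. Some such pair has $u=F(\bar x)$, so by (2.1) an optimal pair satisfies $\alpha|x'-\bar x|^2\le L\delta$.

It remains to pass from $|x-\bar x|\le\varepsilon\le\frac12$ to an error $O(\varepsilon^\kappa)$ with one evaluation. Let $T$ be the quadratic Taylor polynomial of $F$ at $x$, and let $v=T-F$. Within distance $\varepsilon$ of $x$ we have $|v|\le L\varepsilon^3$ and $\|\nabla v\|\le L\varepsilon^2$.

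For (a), consider the model problem

$$\text{minimize } g(u)\quad\text{subject to}\quad |x'-x|\le\varepsilon,\quad |u-T(x')|\le L\varepsilon^3.\tag{2.3}$$

The pair $(\bar x,F(\bar x))$ is feasible. An optimal pair therefore has $g(u)\le f(\bar x)$ and $|u-F(x')|\le2L\varepsilon^3$, and (2.1) yields

$$|x'-\bar x|\le C_0\varepsilon^{3/2},\qquad C_0=\max\{1,(2L/\alpha)^{1/2}\}.\tag{2.4}$$

For (b), let $x'$ minimize $g\circ T$ within distance $\varepsilon$ of $x$, and put $\delta=|x'-\bar x|$. Write $\bar u=F(\bar x)$, $y=\nabla g(\bar u)$ and $\Delta(u)=g(u)-g(\bar u)-y\cdot(u-\bar u)$. Since $\Delta$ is nonnegative and has a locally Hölder gradient, on bounded sets one has

$$|\nabla\Delta|^{1+1/\beta}\le C\Delta.\tag{2.5}$$

(Move against the gradient by a small multiple of $|\nabla\Delta|^{1/\beta}$ and use $\Delta\ge0$.) Convexity, (2.5) and Young's inequality give, for any fixed $\sigma\in(0,1)$,

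$$\Delta(T(x'))\ge(1-\sigma)\Delta(F(x'))-O(\varepsilon^{3(1+\beta)}).$$

Also $\Delta(T(\bar x))=O(\varepsilon^{3(1+\beta)})$ and $|v(x')-v(\bar x)|\le L\varepsilon^2\delta$. The inequality $g(T(x'))\le g(T(\bar x))$ therefore implies

$$(1-\sigma)\big(f(x')-f(\bar x)\big)+\sigma\,y\cdot(F(x')-\bar u)\le O\big(\varepsilon^{3(1+\beta)}+\varepsilon^2\delta\big).$$

Here $f(x')-f(\bar x)\ge\alpha\delta^2$, while $y\cdot(F(x')-\bar u)=O(\delta^2)$ because $y\nabla F(\bar x)=0$. For small $\sigma$ we conclude that $\delta=O(\varepsilon^{3(1+\beta)/2}+\varepsilon^2)$, uniformly over the class. ∎

Replacing $F$ by its quadratic Taylor polynomial is the idea behind the methods of Anitescu [2] and, for convex problems, of Doikov and Nesterov [8]. Estimate (2.4) is an instance of the square-root stability of minimizers under quadratic growth [6]. We shall see in §6 that neither part of Theorem 2.4 can be improved.

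**3. The Newton step and the main theorem.** To do better than (2.4) we use the structure of $g$.

DEFINITION 3.1. The function $g$ is *stratified* if $D$ is partitioned into finitely many embedded $\mathscr C^4$ submanifolds, the *strata*, such that $g$ is of class $\mathscr C^4$ on each of them, and a stratum that meets the closure of another has the smaller dimension of the two.

Every semialgebraic function can be stratified, with semialgebraic strata. More generally, every function definable in an o-minimal structure can be stratified [9, 4.8]. For a stratum $M$, let $U_M$ be the largest open set on which the nearest-point projection $\pi_M$ onto $M$ is single-valued and of class $\mathscr C^3$. This set contains $M$.

Given a point $x$ and a tolerance $\eta$, the *Newton step* is as follows.

1. Among the strata within distance $\eta$ of $F(x)$, choose a stratum $M$ of least dimension. Put
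$$\varphi=g\circ\pi_M\circ F,\qquad h=F-\pi_M\circ F,\qquad \Phi=(\varphi,h).\tag{3.1}$$

2. For $H=h$ and $H=\Phi$, take the left and right singular vectors of $\nabla H(x)$ whose singular values exceed $\eta$. Let $P_H$ and $Q_H$ be the orthogonal projections onto the orthogonal complements of their respective spans.

3. Put $x^+=x+\xi$, where $\xi$ minimizes
$$|h(x)+\nabla h(x)\xi|^2+\sum_{H=h,\Phi}\big\|P_H\big(\nabla H(x)+\nabla^2H(x)[\xi]\big)Q_H\big\|_{\mathrm F}^2 .\tag{3.2}$$

Here $\nabla^2H(x)[\xi]$ is the derivative of the Jacobian in the direction $\xi$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The step is undefined if no stratum qualifies, if $F(x)\notin U_M$, or if $\xi$ is not unique.

We write (3.2) as $|r+J\xi|^2$, with $J$ linear. It linearizes the requirements that $h$ vanish and that $\nabla h$ and $\nabla\Phi$ have the ranks suggested by the tolerance. The two matrix terms involve all linear dependences among the gradients at once, so no multiplier has to be selected.

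The next lemma allows small errors in its hypotheses and keeps track of constants. Both features will be needed in §5.

LEMMA 3.2. *There is an absolute constant $N$ with the following property. Let $B\ge n+d+1$. Let $\Phi=(\varphi,h)$ map the ball of radius $1/B$ about $\bar x$ into $\mathbf R\times\mathbf R^d$, with $\nabla\Phi$, $\nabla^2\Phi$ and the Lipschitz constant of $\nabla^2\Phi$ bounded by $B$. Let $|x-\bar x|\le\varepsilon\le B^{-N}$, and assume that*

(i) $\max\{\varphi(x')-\varphi(\bar x),|h(x')|\}\ge|x'-\bar x|^2/B-\varepsilon$ *throughout the ball;*

(ii) $|h(\bar x)|\le\varepsilon^2$, *and every singular value of $\nabla h(\bar x)$ and of $\nabla\Phi(\bar x)$ is either at most $\varepsilon^2$ or at least $1/B$;*

(iii) $2B\varepsilon\le\eta<1/(2B)$.

*Then (3.2) has a unique minimizer $\xi$, and $|x+\xi-\bar x|\le B^N\varepsilon^2$.*

PROOF. Write $a\lesssim b$ if $a\le B^\nu b$ for an absolute constant $\nu$. Call a number *small* if it is at most $B^{-\nu}$ for a large enough absolute constant $\nu$.

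Let $A_H=\nabla H(x)$. By (ii), each singular value of $A_H$ is at most $2B\varepsilon$ or at least $1/(2B)$. By (iii), the tolerance separates the two groups. Let $A_H^\dagger$ be the pseudo-inverse formed from the second group alone. Then

$$\|P_HA_H\|,\ \|A_HQ_H\|\lesssim\varepsilon,\qquad \|A_H^\dagger\|\lesssim1,\qquad A_HA_H^\dagger=I-P_H,\qquad A_H^\dagger A_H=I-Q_H.\tag{3.3}$$

We first prove that

$$|J\xi|\gtrsim|\xi|\quad\text{for all }\xi.\tag{3.4}$$

Suppose that $|\xi|=1$, that $t>0$ is small, and that $\varepsilon$, $|J\xi|$ and $|A_H\xi|$ are at most $t^3$, where $H$ is one of $h,\Phi$. Put

$$w=\nabla^2H(x)[\xi]\xi,\qquad x'=x+t\xi-\tfrac12t^2A_H^\dagger w .$$

By (3.3), $|\xi-Q_H\xi|\lesssim t^3$. Since $P_H\nabla^2H(x)[\xi]Q_H$ is a component of $J\xi$, it follows that $|P_Hw|\lesssim t^3$. Taylor's formula gives

$$\big|H(x')-H(x)-tA_H\xi-\tfrac12t^2P_Hw\big|\lesssim t^3 .$$

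Moreover $t/2\le|x'-\bar x|\le1/B$. With (i), we obtain

$$|H(x')-H(\bar x)|\lesssim t^3,\qquad \max\{\varphi(x')-\varphi(\bar x),|h(x')|\}\ge t^2/(8B).\tag{3.5}$$

Now suppose only that $|\xi|=1$ and $\varepsilon,|J\xi|\le t^3$, with $t$ small. Changing the sign of $\xi$, we may assume $\nabla\varphi(x)\xi\le0$. Because $A_h\xi$ is a component of $J\xi$, (3.5) applies with $H=h$. It gives $|h(x')|\lesssim t^3$, and hence $\varphi(x')>\varphi(\bar x)$. But

$$|\varphi(x')-\varphi(\bar x)-t\nabla\varphi(x)\xi|\lesssim t^2 ,$$

so $|\nabla\varphi(x)\xi|\lesssim t$. Thus $|A_\Phi\xi|\le t^{1/2}$.

We can therefore apply (3.5) again, with $H=\Phi$ and with $t^{1/6}$ in place of $t$. Its two inequalities now give $t^{1/3}\lesssim t^{1/2}$. This is false for $t=B^{-\nu}$ with $\nu$ large. Taking $N\ge3\nu$, we conclude that $|J\xi|>B^{-3\nu}$, which proves (3.4).

Next we show that $\bar\xi=\bar x-x$ satisfies

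$$|r+J\bar\xi|\lesssim\varepsilon^2 .\tag{3.6}$$

For the first term of (3.2), this follows from Taylor's formula and (ii). For the other terms, let $\bar A$ be $\nabla H(\bar x)$ with its singular values of size at most $\varepsilon^2$ replaced by zero. Then

$$\|A_H+\nabla^2H(x)[\bar\xi]-\bar A\|\lesssim\varepsilon^2,\qquad \|A_H-\bar A\|\lesssim\varepsilon .$$

By (3.3), both $\|P_H\bar A\|$ and $\|\bar AQ_H\|$ are $\lesssim\varepsilon$. The pseudo-inverse $\bar A^{+}$ has norm at most $B$, so

$$\|P_H\bar AQ_H\|=\|(P_H\bar A)\,\bar A^{+}(\bar AQ_H)\|\lesssim\varepsilon^2 .$$

This proves (3.6).

By (3.4) the minimizer $\xi$ is unique. The vector $J(\bar\xi-\xi)$ is the orthogonal projection of $r+J\bar\xi$ onto the range of $J$. Hence (3.4) and (3.6) give $|\xi-\bar\xi|\lesssim\varepsilon^2$. ∎

THEOREM 3.3. *Let $g$ be stratified, let $F$ be of class $\mathscr C^{2,1}$, and let the growth condition hold at $\bar x$. There are $C>0$ and $\bar\eta\in(0,\frac12]$ such that, whenever $C|x-\bar x|\le\eta\le\bar\eta$, the Newton step is defined and*

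$$|x^+-\bar x|\le C|x-\bar x|^2 .\tag{3.7}$$

*In particular, for each fixed $\eta\in(0,\bar\eta]$ the iteration converges Q-quadratically to $\bar x$ from every point within distance $\eta/C$ of $\bar x$.*

PROOF. Let $M$ be the stratum containing $F(\bar x)$. Any other stratum of dimension at most $\dim M$ is at positive distance from $F(\bar x)$. For $C$ large and $\bar\eta$ small, step 1 therefore selects $M$, and $F(x)\in U_M$.

The mapping $\Phi$ in (3.1) is of class $\mathscr C^{2,1}$ near $\bar x$, with $\varphi(\bar x)=f(\bar x)$ and $h(\bar x)=0$. Taking $u=\pi_M(F(x'))$ in (2.1), we get

$$\max\{\varphi(x')-f(\bar x),\ |h(x')|\}\ge\alpha|x'-\bar x|^2.\tag{3.8}$$

Choose $B$ large enough for the derivative bounds in Lemma 3.2, for (3.8) to hold within distance $1/B$ of $\bar x$, and for $1/B$ to lie below $\alpha$ and below every nonzero singular value of $\nabla h(\bar x)$ and $\nabla\Phi(\bar x)$. After enlarging $C$ and reducing $\bar\eta$, the lemma applies with $\varepsilon=|x-\bar x|$ and gives (3.7). Since $C|x-\bar x|\le\frac12$, the point $x^+$ again satisfies the hypothesis. ∎

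The same estimates show that square-root sensitivity of the solution can occur only when the stratum changes or a rank increases.

COROLLARY 3.4. *In the situation of Theorem 3.3, let $\tilde F$ be of class $\mathscr C^1$, and let $(x,\tilde F(x),\nabla\tilde F(x))$ be near enough to $(\bar x,F(\bar x),\nabla F(\bar x))$. Suppose $\tilde F(x)$ lies in the stratum of $F(\bar x)$. Suppose also that the mappings $\tilde h,\tilde\Phi$ formed from $\tilde F$ by (3.1) have ranks at $x$ no greater than those of $h,\Phi$ at $\bar x$. Then, with $C'$ independent of $\tilde F$ and $x$,*

$$|x-\bar x|\le C'\big(|\tilde F(x)-F(x)|+\|\nabla\tilde F(x)-\nabla F(x)\|\big).$$

PROOF. Form (3.2) for $F$ at $x$ with $\eta=\bar\eta$. By (3.4) and (3.6), $|x-\bar x|=O(|r|)$. We have $|h(x)|=|h(x)-\tilde h(x)|$. The number $\|P_H\nabla H(x)Q_H\|_{\mathrm F}$ is the distance from $\nabla H(x)$ to the matrices of rank at most $\operatorname{rank}\nabla H(\bar x)$, and $\nabla\tilde H(x)$ is such a matrix. These two facts bound $|r|$ as required. ∎

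Adjoining rank conditions to a singular system is the classical device of deflation; see Leykin, Verschelde and Zhao [13]. Izmailov and Solodov [12] used a singular value decomposition to identify the rank of degenerate constraints, and they obtained a regular optimality system when one multiplier satisfies the second-order sufficient condition. Restriction to a manifold on which $g$ is smooth is also a standard device [4]. What Lemma 3.2 adds is that the growth condition alone makes a single deflation suffice.

**4. Specialization to standard models.** Consider the nonlinear program with interval constraints treated in [17]:

$$(P)\qquad\text{minimize }\ f_0(x)=\max_{j=1,\dots,s}f_{0j}(x)\quad\text{subject to }\ f_i(x)\in I_i,\quad i=1,\dots,m.$$

The $I_i$ are closed intervals, and any linear constraints are listed among the others. Let $F$ have the components $f_{0j}$ and $f_i$. Let $g(u)=\max_j u_{0j}$ when $u_i\in I_i$ for all $i$, and $g(u)=\infty$ otherwise.

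A stratum is specified by the set $\mathcal J$ of indices attaining the maximum, the set $\mathcal I$ of indices for which $u_i$ is an endpoint of $I_i$, and those endpoints $c_i$. In (3.1), $\varphi$ is then the mean of the $f_{0j}$ for $j\in\mathcal J$, and the nonzero components of $h$ are

$$f_{0j}-\varphi\quad(j\in\mathcal J),\qquad f_i-c_i\quad(i\in\mathcal I).\tag{4.1}$$

The strata need not be enumerated. Step 1 can be replaced by

$$\mathcal J=\{j\mid f_{0j}(x)\ge f_0(x)-\eta\},\qquad \mathcal I=\{i\mid f_i(x)\text{ is within }\eta\text{ of an endpoint }c_i\text{ of }I_i\}.\tag{4.2}$$

A step then consists of two singular value decompositions and one least-squares problem, all of polynomial size.

COROLLARY 4.1. *Let the functions in $(P)$ be of class $\mathscr C^{2,1}$, and let $\bar x$ be feasible. Suppose that Lagrange multipliers exist at $\bar x$, and that in each nonzero critical direction the Hessian of the Lagrangian is positive for at least one of them, as in [17, Theorem 4.2(b)]. Then, without any constraint qualification, the conclusions of Theorem 3.3 hold for the step given by (4.1), (4.2) and (3.2).*

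PROOF. By [17, Theorem 5.1], the hypothesis gives a strong local minimum. It involves only values and first and second derivatives at $\bar x$, so Proposition 2.2(a) gives the growth condition. For $C$ large and $\bar\eta$ small, (4.2) selects the stratum of $F(\bar x)$. ∎

For an example in the spirit of [1], use polar coordinates $(|x|,\omega)$ in $\mathbf R^2$ and minimize the maximum of the three quadratic forms

$$f_{0j}(x)=|x|^2\big(\cos(2\omega-2\pi j/3)-\tfrac14\big),\qquad j=1,2,3 .$$

The maximum is at least $|x|^2/4$, and Corollary 4.1 applies at the origin, also after terms of higher order are added. Every direction is critical, yet every Lagrangian has a Hessian of trace $-1$. No single multiplier satisfies even the classical second-order necessary condition. Theorem 3.3 also covers problems with no multiplier, such as minimizing $x_1$ subject to $x_1^2+x_2^2\le0$.

In semidefinite programming, $g(u_0,U)$ equals $u_0$ when the symmetric matrix $U$ is positive semidefinite, and $\infty$ otherwise. The strata are indexed by rank. In step 1 one may take the rank to be the number of eigenvalues above $\eta$, and $\pi_M$ then replaces the remaining eigenvalues by zero. By Proposition 2.2(b), Theorem 3.3 applies at every strong local minimum where Robinson's constraint qualification holds. Neither nondegeneracy nor strict complementarity is required.

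Some parameter like $\eta$ is unavoidable in the generality of Theorem 3.3. In minimizing $x^2$ subject to $x^7\sin(1/x)=0$, the growth condition holds at $0$ and at each of the points $1/(k\pi)$. No single iteration can attract a neighborhood of every one of these points to that point. If, however, an estimate $e(x)\ge|x-\bar x|$ is available that tends to zero as $x\to\bar x$, one may take $\eta=e(x)^{1/2}$.

**5. Uniformity of the quadratic rate.** The constants in Theorem 3.3 depend on the smallest nonzero singular values at $\bar x$ and on the distances from $F(\bar x)$ to other strata. These quantities are not controlled by $\alpha$ and $L$. A problem can look degenerate at one scale and regular at a finer one, and the Newton step may fail in between. For semialgebraic $g$ we show that all such transitions together cost only boundedly many evaluations.

THEOREM 5.1. *Let $g$ be semialgebraic, with $D$ closed and $g$ continuous relative to $D$. Then $g$ admits the order $2$. Thus, for every $F\in\mathscr F(n,\alpha,L)$ and every $\delta\in(0,\frac12)$, a point within distance $\delta$ of $\bar x$ is found with at most*

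$$\log_2\log_2(1/\delta)+C$$

*evaluations, where $C$ depends only on $g,n,\alpha,L$.*

PROOF. All constants below depend only on $g,n,\alpha,L$ and a fixed semialgebraic stratification.

*The method.* Fix $\bar\varepsilon>0$ with $24C_0\bar\varepsilon^{1/6}\le1$. As in Theorem 2.4, boundedly many evaluations give a point $x$ with $|x-\bar x|\le\bar\varepsilon$. Evaluate at $x$, and let $m(\varepsilon)$ be the $x'$-component of a solution of (2.3).

Starting with $\varepsilon=\bar\varepsilon$, halve $\varepsilon$ as long as $|m(\varepsilon)-x|\le\varepsilon/4$. By (2.4), $|m(\varepsilon)-\bar x|\le\varepsilon/8$, so the inequality $|x-\bar x|\le\varepsilon$ is preserved. If the halving never stops, then $x=\bar x$ and the method stays there. Otherwise it stops with

$$\varepsilon/8<|x-\bar x|\le\varepsilon .\tag{5.1}$$

Try the Newton step with $\eta=\varepsilon^{1/2}$. Take $x^+$ as the next point if it is defined and lies within $2C_0\varepsilon^{3/2}$ of $m(\varepsilon)$. Otherwise take $m(\varepsilon)$. In either case the new error is at most $3C_0\varepsilon^{3/2}$. By (5.1), the values $\varepsilon_k$ obtained at successive points satisfy

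$$\varepsilon_{k+1}\le24C_0\varepsilon_k^{3/2}\le\varepsilon_k^{4/3}.\tag{5.2}$$

*Bounds near the strata.* Let $X_j$ be the union of the strata of dimension at most $j$, with $X_{-1}=\emptyset$. Let $M$ be a stratum of dimension $j$. Since $D$ is closed, Definition 3.1 shows that $X_j$ and $X_j\setminus M$ are closed and that

$$M_s=\{u\in M\mid |u|\le L+1,\ \operatorname{dist}(u,X_{j-1})\ge s/2\}$$

is compact. There is a constant $K\ge1$ with the following property.

(5.3) *For $s\in(0,\frac12]$ and $u_0\in M_s$, the ball of radius $s^K$ about $u_0$ lies in $U_M$ and misses $X_j\setminus M$. On this ball the derivatives of orders one to three of $\pi_M$ and $g\circ\pi_M$ are bounded by $s^{-K}$.*

Indeed, for each $s$, compactness gives these assertions with some $\rho\in(0,1]$ in place of $s^K$. The supremum of such $\rho$ is a positive, nondecreasing semialgebraic function of $s$, so it exceeds a power of $s$ [5, §2.6]. By the Łojasiewicz inequality we may enlarge $K$ so that also

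$$|g(u)-g(u')|\le K|u-u'|^{1/K}\quad\text{for }u,u'\in D\text{ of norm at most }L+1.\tag{5.4}$$

*Good steps.* Fix $F$ and put $\bar u=F(\bar x)$. Call the following numbers *critical*:

- the number $\frac12$;
- the distances from $\bar u$ to the sets $X_j$;
- the singular values of $\nabla h(\bar x)$ and $\nabla\Phi(\bar x)$, formed by (3.1) for each stratum $M$ with $\bar u\in U_M$.

Their number is bounded independently of $F$. They enter only the analysis, and the method need not know them.

Let $\Lambda$ be a large constant. Call a step *good* if no critical number lies in $[\varepsilon^\Lambda,\varepsilon^{1/\Lambda}]$. At a good step let $s$ be the least critical number above this interval. Then $s\le\frac12$ and $\varepsilon<s^\Lambda$. We claim that, with $K_2$ independent of $\Lambda$ and for $\Lambda$ large enough,

$$|x^+-\bar x|\le s^{-K_2}\varepsilon^2 .\tag{5.5}$$

Let $j$ be least with $\operatorname{dist}(\bar u,X_j)<\varepsilon^\Lambda$, and let $u_0$ be a nearest point of $X_j$ to $\bar u$. Since $\operatorname{dist}(\bar u,X_{j-1})\ge s$, we have $u_0\in M_s$ for a stratum $M$ of dimension $j$. For large $\Lambda$,

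$$|F(x)-u_0|\le L\varepsilon+\varepsilon^\Lambda\le\eta,\qquad 2\eta<s^K .$$

By (5.3), step 1 selects $M$, and $\pi_M(\bar u)=u_0$. The point $\bar u$ itself need not belong to $M$.

Put $B=s^{-K_1}$. By (5.3) and the chain rule, $K_1$ can be chosen independently of $\Lambda$ so that $B\ge\max\{n+d+1,1/\alpha\}$ and $\Phi$ satisfies the derivative bounds of Lemma 3.2. We check the other hypotheses for $\Lambda$ large.

Inequality (3.8) holds as before. By (5.4),

$$|\varphi(\bar x)-f(\bar x)|=|g(u_0)-g(\bar u)|\le K\varepsilon^{\Lambda/K}\le\varepsilon ,$$

and (i) follows. Next, $|h(\bar x)|<\varepsilon^\Lambda$, and each singular value in (ii) is below $\varepsilon^\Lambda$ or at least $s$. This gives (ii). Finally, $\varepsilon<s^\Lambda$ gives both $\varepsilon\le B^{-N}$ and (iii). The lemma proves (5.5) with $K_2=NK_1$.

Take also $\Lambda\ge2K_2+3$. The right side of (5.5) is then at most $\varepsilon^{3/2}$, so $x^+$ is accepted. By (5.1), a good step therefore satisfies

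$$\varepsilon_{k+1}\le s^{-(K_2+3)}\varepsilon_k^2 .\tag{5.6}$$

*Counting.* Put $\lambda_k=\log(1/\varepsilon_k)$, so that $\lambda_{k+1}\ge\frac43\lambda_k$ by (5.2). A critical number $e^{-\mu}\in(0,1)$ prevents step $k$ from being good only if $\mu/\Lambda\le\lambda_k\le\Lambda\mu$. Other critical numbers never do. Hence only boundedly many steps fail to be good.

At a good step, with $s=e^{-\mu}$, inequality (5.6) says that

$$\frac{\lambda_{k+1}}{2\lambda_k}\ \ge\ 1-\frac{(K_2+3)\mu}{2\lambda_k},\qquad\text{where }\ \frac{\mu}{\lambda_k}<\frac1\Lambda .$$

The subtracted term is at most $\frac12$. For each fixed critical number, the sum of $\mu/\lambda_k$ over the steps concerned is at most $4/\Lambda$, by the geometric growth of $\lambda_k$. At the remaining steps the ratio on the left is at least $\frac23$.

The products of the ratios $\lambda_{k+1}/(2\lambda_k)$ are therefore bounded below by a positive constant independent of $F$. Thus $\lambda_k\ge c2^k$, which proves (2.2) with $\kappa=2$. ∎

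Theorem 5.1 bounds evaluations, not arithmetic work. Its safeguard solves the nonconvex problems (2.3), whereas the iteration of Theorem 3.3 solves none.

**6. Limits on the order of convergence.** For a general convex $g$, the transitions of §5 can recur at infinitely many scales. We use this to show that the orders in Theorems 2.4 and 5.1 are sharp. The argument is of the resisting-oracle type introduced by Nemirovski and Yudin [15].

THEOREM 6.1. *Let $\frac32\le\kappa\le2$ and $\beta=2\kappa/3-1$. There are a finite convex function $g$ on $\mathbf R^2$, whose gradient is locally Hölder with exponent $\beta$ if $\kappa>\frac32$, and constants $\alpha,L$ with the following property. For every method there are*

- *a $\mathscr C^3$ mapping $F\in\mathscr F(1,\alpha,L)$ such that $g\circ F$ is strongly convex, and*
- *a sequence of starting points, beginning with $0$ and tending to the minimizer $\bar x$,*

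*such that from each of these starting points the iterates satisfy*

$$|x_k-\bar x|\ge\exp(-C\kappa^k)\quad\text{for all }k,\tag{6.1}$$

*with $C$ depending on the starting point. Thus $g$ admits the order $\kappa$ and no higher order. For $\kappa=2$ the same is true of the function $g(u)=u$ on $\mathbf R$.*

PROOF. *Nested intervals.* Let $\delta_0=1$ and $0<\delta_k\le\delta_{k-1}/(6k)$. For a sequence $b=(b_1,b_2,\dots)$ with $b_k\in\{0,\dots,k\}$, put

$$c_0=0,\qquad c_k=c_{k-1}+2b_k\delta_k,\qquad I_k=(c_k-\delta_k,\ c_k+\delta_k).$$

The $k+1$ possible intervals $I_k$ are disjoint and lie in the middle half of $I_{k-1}$. The limit $x_b=\lim c_k$ satisfies $|x_b-c_k|\le\delta_k/2$ for all $k$.

We shall construct mappings $F_b$, with minimizers $x_b$, such that

$$\text{near any point outside } I_k,\text{ the mapping } F_b\text{ depends only on } b_1,\dots,b_k.\tag{6.2}$$

Given a method, let run $j=1,2,\dots$ start at $c_{j-1}$, and call its iterates $x^j_0,x^j_1,\dots$. Choose $b$ inductively so that $x^j_{k-j}\notin I_k$ whenever $j\le k$. This is possible: by (6.2) and the earlier choices, these $k$ points are determined by $b_1,\dots,b_{k-1}$, and there are $k+1$ candidates for $I_k$. Then

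$$|x_i^j-x_b|\ge\delta_{i+j}/2\quad\text{for all } i\ge0,\ j\ge1.$$

So (6.1) will follow once $\log(1/\delta_k)=O(\kappa^k)$.

Fix a smooth $\chi$ with compact support in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put $\chi_k(x)=\chi((x-c_k)/\delta_k)$. Below, $\theta\in(0,\frac16]$ is a small constant.

*The case $g(u)=u$.* Take $\delta_k=\theta^k\delta_{k-1}^2$, so that $\log(1/\delta_k)=O(2^k)$, and let

$$F_b(x)=x^2+\sum_{k\ge1}\chi_{k-1}(x)\big[(x-c_k)^2-(x-c_{k-1})^2\big].$$

This satisfies (6.2). The $k$th summand has $\mathscr C^3$ norm $O(k\theta^k)$, so $F_b''\ge1$ for small $\theta$. The $k$th partial sum equals $(x-c_k)^2$ on $I_k$, and hence $F_b'(x_b)=0$. All the $F_b$ thus belong to one class $\mathscr F(1,\alpha,L)$.

*The mappings in the general case.* Put

$$m_k=2^k(k+1)!,\qquad \nu_k=\theta^k\delta_{k-1}^3,\qquad \delta_k^2=\frac{\nu_k^{1+\beta}}{144k^2m_k}.\tag{6.3}$$

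Then $\delta_k\le\delta_{k-1}/(12k)$ and $\sum_{i>k}i\nu_i\le\nu_k/2$. Moreover

$$\log(1/\delta_k)=\kappa\log(1/\delta_{k-1})+O(k\log(k+1)),$$

so $\log(1/\delta_k)=O(\kappa^k)$. Define

$$F_b(x)=(x,\psi_b(x)),\qquad \psi_b=\sum_{k\ge1}b_k\nu_k\chi_{k-1},\qquad v_b=\sum_{k\ge1}b_k\nu_k .$$

Property (6.2) holds, and $\psi_b$ has $\mathscr C^3$ norm $O(\theta)$. Also $\psi_b(x_b)=v_b$ and $\psi_b'(x_b)=0$. We need a single convex $g$ that makes $x_b$ the minimizer of $g\circ F_b$ for every $b$.

*The function $g$.* Let $E_k$ be the union, over all $b_1,\dots,b_{k-1}$, of the intervals of length $(k+1)\nu_k$ with left endpoint $\sum_{i<k}b_i\nu_i$. Its measure is at most $(k+1)!\,\nu_k$. Define a convex function $p$ on $\mathbf R$ by $p(0)=0$ and

$$p'(v)=\sum_{k\ge1}\frac{\nu_k^{\beta-1}}{m_k}\operatorname{meas}\big(E_k\cap(-\infty,v]\big).$$

The $k$th summand is bounded by $2^{-k}\nu_k^\beta$ and has Lipschitz constant at most $2^{-k}\nu_k^{\beta-1}$. Hence $0\le p'\le1$ and $|p'(v)-p'(v')|\le|v-v'|^\beta$.

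Suppose $b$ and $b'$ first differ at index $k$. Then $v_b$ and $v_{b'}$ lie in one interval of $E_k$ and are at least $\nu_k/2$ apart, while $|x_b-x_{b'}|\le3k\delta_k$. By (6.3),

$$\Delta_{bb'}:=p(v_b)-p(v_{b'})-p'(v_{b'})(v_b-v_{b'})\ \ge\ \frac{\nu_k^{1+\beta}}{8m_k}\ \ge\ 2(x_b-x_{b'})^2 .\tag{6.4}$$

Put $z_b=(x_b,v_b)$ and introduce the affine functions

$$\ell_b(s,v)=(s-x_b)^2-s^2+p(v_b)+p'(v_b)(v-v_b).$$

By (6.4), $\ell_b(z_b)-\ell_{b'}(z_b)\ge\Delta_{bb'}/2\ge0$. We seek a finite convex $G$ with

$$G\ge\ell_b\quad\text{and}\quad G(z_b)=\ell_b(z_b)\qquad\text{for all }b.\tag{6.5}$$

If $\beta=0$, take $G=\sup_b\ell_b$.

If $\beta>0$, we use the extension formula of Azagra, Le Gruyer and Mudarra [3]. Inequality (2.5), applied to $p$ minus its tangent at $v_{b'}$, together with (6.4) gives

$$|\nabla\ell_b-\nabla\ell_{b'}|^{1+1/\beta}\le C_\beta\Delta_{bb'} .$$

By Young's inequality there is then a constant $A$, depending only on $\beta$, such that $\ell_{b'}(z)\le\ell_b(z)+A|z-z_b|^{1+\beta}$ for all $z,b,b'$. Let $G$ be the convex hull of

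$$U(z)=\inf_b\{\ell_b(z)+A|z-z_b|^{1+\beta}\}.$$

Then (6.5) holds. The functions in braces have second differences with increment $w$ bounded above by $A'|w|^{1+\beta}$, for a constant $A'$. This upper bound passes to their infimum. It also passes to the convex hull, as one sees by shifting all points of a convex combination by $\pm w$. A convex function with this bound has a Hölder gradient with exponent $\beta$.

In either case the Lipschitz constants of $G$ on bounded sets are bounded independently of $\theta$. Define $g(s,v)=s^2+G(s,v)$.

*Verification.* Let $f=g\circ F_b$. On $[-2,2]$, the function $G(x,\psi_b(x))$ is a supremum of functions $ax+y\psi_b(x)+\text{const}$ with $|y|\le Y$, where $Y\ge1$ is independent of $\theta$. Choose $\theta$ so that $Y|\psi_b''|\le1$ for all $b$. Since $\psi_b$ vanishes outside $[-1,1]$, the function $f(x)-\frac12x^2$ is then convex on $\mathbf R$.

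By (6.5), $f(x_b)=p(v_b)$ and

$$f(x)\ge(x-x_b)^2+p(v_b)+p'(v_b)\big(\psi_b(x)-v_b\big)\ge f(x_b)+\tfrac12(x-x_b)^2 .$$

Because $g$ is Lipschitz on bounded sets, (2.1) follows on $[-2,2]$ with a modulus independent of $b$. So all the $F_b$ belong to one class $\mathscr F(1,\alpha,L)$, and (6.1) is proved. That $g$ admits the order $\kappa$ is Theorem 2.4. ∎

The starting points in Theorem 6.1 approach the solution of one fixed problem. The theorem therefore excludes faster local convergence as well as a faster uniform rate. In particular, the stratification in Theorem 3.3 cannot be replaced by convexity of $g$, even together with differentiability of $g$ and strong convexity of $f$. The lower bounds are proved for deterministic methods and $\mathscr C^3$ data; we make no claim about what further smoothness of $F$ would allow.
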